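\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}

\title{A Short Proof of the Alphabet-Size Bound\\
for the Information Bottleneck Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hirche and Winter proved that the information bottleneck function of a
pair $(X,Y)$ drops by at most an explicit amount $\delta(\epsilon,|\cY|)$
when $X$ is replaced by an approximately sufficient statistic, or when
the representation $W$ is limited to $(2/\epsilon)^{|\cY|}$ letters.
We derive both statements, with the same $\delta$, in a few lines from
Gibbs' inequality and data processing. Mixing the posterior of $Y$ with
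the uniform distribution makes its logarithmic loss bounded, and the mean
of a bounded loss changes little if one perturbs the distribution or
rounds the values. No continuity bound for entropy is used, and the
covering estimate is replaced by cutting a cube into equal smaller cubes.
The argument extends to quantum $Y$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $X$ be a data point and $Y$ its label. The information bottleneck
function~\cite{TPB} records how much a representation $W$ of the data can
reveal about the label if it may reveal only $R$ about the data:
\[
  I_{XY}(R):=\sup\{I(Y:W)\mid Y-X-W,\ I(X:W)\le R\}.
\]
Here $Y-X-W$ denotes a Markov chain. We call $W$ \emph{feasible} if it
meets these constraints, and write $I_{XY}(R,N)$ for the supremum over
feasible $W$ with at most $N$ values. All alphabets are finite, and
letters of probability zero are discarded.

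The supremum is attained with $|\cX|+1$ letters~\cite{WW}, and this many
can be necessary~\cite{BAC}. Hirche and Winter~\cite{HW} showed that the
dependence on $|\cX|$ disappears once a small error is allowed. With
$d=|\cY|$, $\epsilon>0$, $\eta=2\epsilon$ and $h$ the binary entropy,
their error term is
\begin{equation}
  \label{eq:delta}
  \delta=\delta(\epsilon,d)
  :=\eta\log d+(1+\eta)\,h\!\left(\frac{\eta}{1+\eta}\right).
\end{equation}
Their main result~\cite[Cor.~3]{HW} says that at most $\delta$ is lost
by merging data points whose label distributions lie within $\epsilon$
of a common centre. Its companion~\cite[Cor.~4]{HW} says that at most
$\delta$ is lost by limiting $W$ to $(2/\epsilon)^d$ letters. The proofs
construct a recovery channel, compare bottleneck functions along a Markov
chain, and import two results: the Alicki--Fannes--Winter continuity
bound~\cite{AF,Winter} and a covering number estimate.

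We obtain both statements by
\begin{enumerate}
  \item bounding the information lost through the mean of a loss function
        with values in an interval $[0,L]$;
  \item noting that merging data points moves the underlying distribution
        by at most $\eta$, and so moves this mean by at most $\eta L$; and
  \item noting that rounding the loss to precision $\eta L$ also moves
        the mean by at most $\eta L$.
\end{enumerate}
Neither imported result is needed. The error comes out as exactly
\eqref{eq:delta}, with no further estimates or case distinctions.

The companion statement can also be approached through channel output
quantization~\cite{KT,ATP}. The shortest such argument we know is due to
Salek and Smith~\cite[proof of Thm.~2]{SS}. They replace a letter by the
histogram of samples from its posterior, and use an add-one estimator, a
binomial inverse moment, Jensen's inequality and a count of histograms.
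Wolff et al.~\cite{Wolff} restate the compression step of~\cite{HW} and
give sharper bounds in an appendix.\footnote{We have not examined that
appendix (H\,1), nor the deterministic variant of the quantizer
in~\cite{SS}.} These quantization bounds concern the information kept by
one compressed variable, whereas the main result of~\cite{HW} compares
two bottleneck functions at every rate. Better trade-offs between
alphabet size and error than ours are known~\cite{KT,SS}. What we offer
is one short proof of both statements.

Its ingredients are familiar. Bounding mutual information with a
mismatched decoder is the variational method of Barber and
Agakov~\cite{BA}, applied to the bottleneck in~\cite{Alemi} and to
quantization in~\cite{ATP,SS}. Comparison with a mixture is a standard
device for entropy continuity, see~\cite{AF,Winter} and
especially~\cite{Berta}. Averaging an encoder over the fibres of a
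statistic is used for exact sufficiency in~\cite{HT,Armstrong}, and gives
the same encoder as the recovery channel of~\cite{HW}. Quantizing
log-likelihoods is common in receiver design, e.g.~\cite{NFM}.

The two approximation results have versions for quantum
$Y$~\cite[Cors.~9 and~10]{HW}, which we prove in Section~\ref{sec:cq}.

\section{Approximation via a bounded loss}
\label{sec:loss}
Expanding the binary entropy in \eqref{eq:delta} gives
\begin{equation}
  \label{eq:split}
  \delta=\log(1+\eta)+\eta L,
  \qquad L:=\log\frac{(1+\eta)d}{\eta}.
\end{equation}
The first term is the price of confining the logarithmic loss to $[0,L]$,
as the following lemma shows.

\begin{lemma}
  \label{lem:loss}
  Given $P_{YW}$, define
  \[
    \ell_w(y):=-\log\frac{P_{Y|W}(y|w)+\eta/d}{1+\eta}\ \in[0,L].
  \]
  If a random variable $V$ with values in $\cW$ satisfies
  \begin{equation}
    \label{eq:goal}
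    \EE\,\ell_V(Y)\le\EE\,\ell_W(Y)+\eta L,
  \end{equation}
  then $I(Y:W)\le I(Y:V)+\delta$.
\end{lemma}
\begin{IEEEproof}
For each $w$, the fraction is a probability distribution in $y$.
Gibbs' inequality, $H(p)\le-\sum_y p(y)\log q(y)$ for distributions $p$
and $q$, therefore gives
\[
  H(Y|V)\le\EE\,\ell_V(Y).
\]
Dropping $\eta/d$ from the numerator gives
\[
  \EE\,\ell_W(Y)\le H(Y|W)+\log(1+\eta).
\]
Joining these by \eqref{eq:goal}, we get $H(Y|V)\le H(Y|W)+\delta$.
\end{IEEEproof}

\section{Application to the bottleneck function}
\label{sec:IB}
Each of the two results now amounts to a choice of $V$. We begin with
the main result of~\cite{HW}.

\begin{theorem}
  \label{thm:source}
  Let $f:\cX\to[N]$ and distributions $Q_1,\dots,Q_N$ on $\cY$ satisfy
  \begin{equation}
    \label{eq:close}
    \tfrac12\|P_{Y|X=x}-Q_{f(x)}\|_1\le\epsilon\quad\text{for all }x.
  \end{equation}
  Then, for $X'=f(X)$ and all $R\ge0$,
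  \[
    I_{X'Y}(R)\le I_{XY}(R)\le I_{X'Y}(R)+\delta.
  \]
\end{theorem}
\begin{IEEEproof}
A channel applied to $f(X)$ is also a channel applied to $X$, with the
same rate and output. This gives the first inequality.

For the second, let $W$ be feasible for $X$, and generate $V$ from $X'$
by the channel $P_{W|X'}$. Then $I(X':V)=I(X':W)\le R$, so $V$ is
feasible for $X'$. Moreover,
\begin{align*}
  P_{YW}&=\sum_x P_X(x)\,P_{Y|X=x}\otimes P_{W|X=x},\\
  P_{YV}&=\sum_x P_X(x)\,P_{Y|X'=f(x)}\otimes P_{W|X=x}.
\end{align*}
Both $P_{Y|X=x}$ and, by convexity, $P_{Y|X'=f(x)}$ are within $\epsilon$
of $Q_{f(x)}$ in total variation. Hence
$\frac12\|P_{YW}-P_{YV}\|_1\le\eta$. Since $0\le\ell\le L$, this implies
\eqref{eq:goal}, and Lemma~\ref{lem:loss} applies.
\end{IEEEproof}

\medskip
To bound the alphabet, we merge letters with similar losses.

\begin{theorem}
  \label{thm:alphabet}
  For every $P_{XY}$, all $R\ge0$ and $N=\lceil1/(2\epsilon)\rceil^{d}$,
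  \[
    I_{XY}(R,N)\le I_{XY}(R)\le I_{XY}(R,N)+\delta.
  \]
\end{theorem}
\begin{IEEEproof}
The first inequality holds by definition. Let $W$ be feasible, and cut
$[0,L]^d$ into $N$ equal cubes, of side at most $\eta L$. Group the
letters $w$ by the cube containing the vector $\ell_w$, choose one letter
from each group, and let $V$ be the chosen letter of the group of $W$.
Then $V$ has at most $N$ values, and it is feasible because it is a
function of $W$. Finally, $\ell_V(Y)\le\ell_W(Y)+\eta L$ holds pointwise,
so Lemma~\ref{lem:loss} applies.
\end{IEEEproof}

\medskip
Here $N\le(1/\epsilon)^d$ for $\epsilon\le1$, and $N=1$ for
$\epsilon\ge1/2$. Thus Theorem~\ref{thm:alphabet} contains
\cite[Cor.~4]{HW}, in which the $(2/\epsilon)^d$ letters index a net of
the whole probability simplex. This completes the proof of both classical
results.

\subsection{An example}
The triangle inequality in Theorem~\ref{thm:source} turns $\epsilon$ into
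$2\epsilon$. The following example, which is not needed for the proofs,
shows that this factor cannot be avoided.

Let $\epsilon=k/m<1$. Choose independently and uniformly
$S_0,\dots,S_m\in\cY$, a $k$-subset $J\subset[m]$, and $T\in[m]$. Put
\[
  X=(J,S_0,\dots,S_m),\qquad X'=(S_1,\dots,S_m),
\]
and let $Y=S_0$ if $T\in J$ and $Y=S_T$ otherwise. Then \eqref{eq:close}
holds with $Q_{x'}$ the empirical distribution of $x'$.

Take $W=(J,S_0,(S_t)_{t\in[m]\setminus J})$ and
\[
  R=H(W)=(m-k+1)\log d+\log\tbinom{m}{k}.
\]
As $Y$ is uniform and determined by $(W,T)$, we have
$I_{XY}(R)\ge\log d-\log m$. On the other hand, if $V$ is generated from
$X'$ at rate at most $R$, independence gives
\begin{align*}
  I(Y:V)&\le I(Y:V|J,T)\\
        &=\frac{1-\epsilon}{m}\sum_{t=1}^m I(S_t:V)
         \le\frac{1-\epsilon}{m}\,R.
\end{align*}
For fixed $k,m$ and $d\to\infty$, it follows that
\[
  I_{XY}(R)-I_{X'Y}(R)
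  \ge\left(2\epsilon-\epsilon^2-\tfrac1m\right)\log d-O(1).
\]
Since $m$ can be arbitrarily large for a given rational $\epsilon$, the
term $2\epsilon\log d$ in Theorem~\ref{thm:source} cannot be replaced by
$c\,\epsilon\log d$ for any constant $c<2$.

\section{Quantum side information}
\label{sec:cq}
Now let $Y$ be a quantum system of dimension $d$, in the state
$\rho_{Y|X=x}$ when $X=x$. The variables $X$ and $W$ stay classical, and
$I^{cq}_{XY}$ is defined as before, with the quantum mutual information
$I(Y:W)$ as objective. The loss vectors become matrices, and only the
counting step needs a different argument.

\begin{theorem}
  \label{thm:cq}
  Let $R\ge0$. If $f:\cX\to[N]$ and states $\sigma_1,\dots,\sigma_N$
  satisfy $\frac12\|\rho_{Y|X=x}-\sigma_{f(x)}\|_1\le\epsilon$ for all
  $x$, then for $X'=f(X)$,
  \[
    I^{cq}_{X'Y}(R)\le I^{cq}_{XY}(R)\le I^{cq}_{X'Y}(R)+\delta.
  \]
  Furthermore, for every classical-quantum state $\rho_{XY}$ and
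  $M=\lfloor(1+1/(2\epsilon))^{d^2}\rfloor$,
  \[
    I^{cq}_{XY}(R,M)\le I^{cq}_{XY}(R)\le I^{cq}_{XY}(R,M)+\delta.
  \]
\end{theorem}
\begin{IEEEproof}
Given a feasible $W$, define
\[
  \ell_w:=-\log\frac{\rho_{Y|W=w}+\eta\one/d}{1+\eta},
  \qquad 0\le\ell_w\le L\one.
\]
Read $\EE\,\ell_V(Y)$ as $\tr\rho_{YV}\Lambda$, and likewise for $W$,
where $\Lambda=\sum_w\ell_w\otimes|w\rangle\langle w|$.
Both inequalities in the proof of Lemma~\ref{lem:loss} remain true. The
first is Klein's inequality, $H(\rho)\le-\tr\rho\log\sigma$ for states
$\rho$ and $\sigma$. The second is the same scalar estimate, in an
eigenbasis of each $\rho_{Y|W=w}$.

For the first claim, take $V$ as in Theorem~\ref{thm:source}. The two
decompositions there hold with conditional states of $Y$ in place of
conditional distributions. Thus $\frac12\|\rho_{YW}-\rho_{YV}\|_1\le\eta$,
and $0\le\Lambda\le L\one$ gives \eqref{eq:goal}.

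For the second, we use the usual packing argument. Choose a maximal set
of letters whose matrices $\ell_w$ are more than $\eta L$ apart in
operator norm. In the $d^2$-dimensional real space of Hermitian matrices,
the balls of radius $\eta L/2$ around them are disjoint and lie in the
ball of radius $(1+\eta)L/2$ around $L\one/2$. Comparing volumes, at most
$M$ letters were chosen. By maximality there is a function $V$ of $W$,
taking values among them, with $\|\ell_V-\ell_W\|_\infty\le\eta L$.
This $V$ is feasible and satisfies \eqref{eq:goal}.

The left inequalities hold for the same reasons as before.
\end{IEEEproof}

\medskip
For $\epsilon\le1$ we have $M\le(3/\epsilon)^{2d^2}$, the bound
in~\cite[Cor.~10]{HW}. For $\epsilon\ge1/2$ a single letter suffices,
since then $\delta\ge\log d$.

\section{Conclusion}
The approximation theorems of~\cite{HW} follow from Gibbs' inequality, or
Klein's in the quantum case, applied to one smoothed decoder. The proof
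also explains the error term. In $\delta=\log(1+\eta)+\eta L$, the first
summand pays for making the loss bounded, and the second pays for either
perturbing the distribution or rounding the loss. We have not revisited
the exact Carath\'eodory-type bounds of~\cite{HW}, which are independent
of these theorems. Our merging step requires the compressed variable to
be classical. For quantum systems, compression to a size depending only
on $d$ and the error is impossible in general~\cite{Wolff}.

\begin{thebibliography}{99}

\bibitem{TPB}
N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck
method,'' in \emph{Proc. 37th Allerton Conf.}, 1999, pp. 368--377.

\bibitem{WW}
H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a
pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory},
vol.~21, pp. 493--501, 1975.

\bibitem{BAC}
E.~Benger, S.~Asoodeh, and J.~Chen, ``The cardinality bound on the
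information bottleneck representations is tight,'' in \emph{Proc. IEEE
ISIT}, 2023, arXiv:2305.07000.

\bibitem{HW}
C.~Hirche and A.~Winter, ``An alphabet-size bound for the information
bottleneck function,'' in \emph{Proc. IEEE ISIT}, 2020, arXiv:2611.30697.

\bibitem{AF}
R.~Alicki and M.~Fannes, ``Continuity of quantum conditional
information,'' \emph{J. Phys. A}, vol.~37, pp. L55--L57, 2004.

\bibitem{Winter}
A.~Winter, ``Tight uniform continuity bounds for quantum entropies:
conditional entropy, relative entropy distance and energy constraints,''
\emph{Commun. Math. Phys.}, vol.~347, pp. 291--313, 2016.

\bibitem{KT}
A.~Kartowsky and I.~Tal, ``Greedy-merge degrading has optimal
power-law,'' 2017, arXiv:1701.02119.

\bibitem{ATP}
A.~Adler, J.~Tang, and Y.~Polyanskiy, ``Efficient representation of
large-alphabet probability distributions,'' 2022, arXiv:2205.03752.

\bibitem{SS}
F.~Salek and G.~Smith, ``A single-letter characterization of the
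broadcast channel capacity region,'' 2026, arXiv:2612.20853.

\bibitem{Wolff}
L.~H. Wolff, M.~Christandl, B.~Durhuus, C.~Hirche, and A.~Winter,
``Incompressible quantum information,'' 2026, arXiv:2611.28361.

\bibitem{BA}
D.~Barber and F.~Agakov, ``The IM algorithm: a variational approach to
information maximization,'' in \emph{Advances in Neural Information
Processing Systems 16}, 2003.

\bibitem{Alemi}
A.~A. Alemi, I.~Fischer, J.~V. Dillon, and K.~Murphy, ``Deep variational
information bottleneck,'' in \emph{Proc. ICLR}, 2017, arXiv:1612.00410.

\bibitem{Berta}
M.~Berta, P.~Costa Rico, G.~Kossmann, L.~Lami, and J.~A. Zeiss, ``Sharp
continuity of quantum conditional entropy,'' 2026, arXiv:2607.24687.

\bibitem{HT}
P.~Harremo\"es and N.~Tishby, ``The information bottleneck revisited or
how to choose a good distortion measure,'' in \emph{Proc. IEEE ISIT},
2007, pp. 566--570.

\bibitem{Armstrong}
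J.~Armstrong, ``Source-side sufficiency for the information bottleneck:
exact reduction and finite-block equivalence,'' 2026, arXiv:2604.26744.

\bibitem{NFM}
C.~Novak, P.~Fertl, and G.~Matz, ``Quantization for soft-output
demodulators in bit-interleaved coded modulation systems,'' 2009,
arXiv:0905.0606.

\end{thebibliography}

\end{document}
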